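\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\poly}{poly}
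\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arsinh}{arsinh}

\title{The Space Complexity of One Pass Streaming Attention\\ in Terms of Dimension, Temperature and Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact attention over a context of $n$ tokens keeps all $n$ keys and values in memory. Addanki, Li, Song and Yang proposed to approximate it in one pass and sublinear space. Later work found nearly matching upper and lower bounds in two ranges of parameters, both requiring the dimension $d$ to exceed $\log n$ by a power of $\log n$. We determine the space complexity in general. Let $\rho$ be the bound on the attention scores given by the norms of the queries and keys, and let $\epsilon$ be the error. We give an explicit function $\cS(d,\rho,\epsilon)$ such that $\min\{n,\cS\}$ bits are necessary and sufficient, up to factors polynomial in $d$, $\rho$ and $\log(n/\epsilon)$. The upper bound is deterministic and holds for all queries at once. The lower bound holds for randomized algorithms that answer a single query. When $d$ and $\rho$ are both of order $\log n$, the function $\cS$ is polynomially smaller than the previous bound $e^{\rho+o(\rho)}/\epsilon$. For instance, at $d=\rho=\log n$ and small constant error, that bound is linear in $n$, and the truth is $n^{0.6225\ldots+o(1)}$. The main tool is a Schatten quasi-norm inequality for weighted Gaussian kernel matrices, which we prove by a heat flow. It implies that keys spread uniformly over a sphere are essentially the hardest to compress. Our results concern space only: the compression step uses exhaustive search.
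\end{abstract}

\section{Introduction}

Large Language Models (LLMs) are built on the attention mechanism \cite{vsp+17}, and they are applied to ever longer contexts. For query, key and value matrices $Q,K,V\in\R^{n\times d}$, attention is the matrix
\begin{align*}
\mathsf{Attn}(Q,K,V):=D^{-1}AV,\qquad A:=\exp(QK^\top/d),\qquad D:=\diag(A\one_n),
\end{align*}
with $\exp$ taken entrywise. Every query interacts with every key, so the direct method stores all of $K$ and $V$. For a long context this storage is a main cost of inference.

Addanki, Li, Song and Yang \cite{alsy23} asked for a one pass algorithm with $o(n)$ space. They take $d=O(\log n)$, $\|Q\|_\infty,\|K\|_\infty\le B$ and $\|V\|\le1/\sqrt n$. Their main theorem uses $(\epsilon_1^{-1}k+\epsilon_2^{-2})n^{o(1)}$ space and finds, for each column $y_i$ of $\mathsf{Attn}(Q,K,V)$, an $O(k)$-sparse vector $T_i$ with
\begin{align}\label{eq:source}
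\|T_i-y_i\|_2\le(1+\epsilon_1)\min_{k\text{-sparse }y'}\|y'-y_i\|_2+\epsilon_2 .
\end{align}
Their proof relies on the polynomial method of \cite{as23}, which needs $B=o(\sqrt{\log n})$. (The theorem is stated for $B=O(\sqrt{\log n})$, but it fails in that generality; see Proposition~\ref{prop:counter}.)

Later papers bound the Euclidean norms of the rows and answer one query at a time. We use the following version of their problem. It contains the inputs of \cite{alsy23}, with $\rho=B^2$.

\begin{definition}[Streaming Attention]\label{def:problem}
At most $n$ pairs of rows $(K_{j,*},V_{j,*})$ arrive one by one. After any nonempty prefix the algorithm may receive a query row. All key rows and query rows have Euclidean norm at most $\sqrt{\rho d}$. Let $P=(P_j)_j$ be the softmax weights of the query on the prefix, and let $o:=\sum_jP_jV_{j,*}$. An answer $z\in\R^d$ is
\begin{itemize}
\item \emph{strongly $\epsilon$-accurate} if $|z_i-o_i|\le\epsilon\sum_jP_j|V_{j,i}|$ for all $i\in[d]$;
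\item \emph{weakly $\epsilon$-accurate} if $\|z-o\|_\infty\le\epsilon\max\{\max_j\|V_{j,*}\|_2,\ \|P\|_2\|V\|_F\}$.
\end{itemize}
\end{definition}

Three guarantees are common in the literature: $\|z-o\|_\infty\le\epsilon\|V\|_\infty$, $\|z-o\|_2\le\epsilon\max_j\|V_{j,*}\|_2$ and $\|z-o\|_2\le\epsilon\|P\|_2\|V\|_F$. Strong accuracy implies each of them, and each of them implies weak accuracy.

To our knowledge, the best streaming bounds are those of Chen, Feng, Indyk, Kapralov, Kochetkova and Prokhorov \cite{cfi+26a}. They treat two regimes.
\begin{itemize}
\item If $\rho=(\log n)^{o(1)}$, $d=\log^an$ with $a>1$, and $\epsilon=n^{-\Theta(1)}$, then $(1/\epsilon)^{1-1/a+o(1)}$ space suffices. They prove a matching lower bound for $a>2$.
\item If $\rho=\Omega(\log n)$, then $e^{\rho+o(\rho)}/\epsilon$ space suffices. They prove a matching lower bound for $d=(\log n)^{1+\Omega(1)}$ and $\rho<\frac12\log n$.
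\end{itemize}
Neither lower bound applies in dimension $d=O(\log n)$, the setting of \cite{as23,alsy23}, and the temperatures between the two regimes are not covered. This leaves the following question.
\begin{center}
{\it For given $d$, $\rho$ and $\epsilon$, how much space does one pass attention need?}
\end{center}

\subsection{Our Result}

The answer is given by one formula.

\begin{definition}[The function $\cS$]\label{def:S}
For real $\ell\ge0$ let
\begin{align*}
N(\ell):=\frac{(d+\ell)^{d+\ell}}{d^d\,\ell^\ell},\qquad
\Delta(\ell):=\arsinh\frac{\ell+d/2}{\rho},\qquad
\lambda(\ell):=\exp\Big(-\int_0^\ell\Delta(u)\dd u\Big),
\end{align*}
and define
\begin{align*}
\cS(d,\rho,\epsilon):=\max_{\ell\ge0}\ N(\ell)\cdot\min\{1,\lambda(\ell)/\epsilon\}.
\end{align*}
\end{definition}

One should think of $N(\ell)$ as the number of spherical harmonics of degree $\ell$, and of $\lambda(\ell)$ as the factor by which attention over a uniform sphere of keys damps them.

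\begin{theorem}[Main Result, informal version of Theorem~\ref{thm:formal}]\label{thm:informal}
Up to factors $\poly(d,\rho,\log(n/\epsilon))$, streaming attention has space complexity $\min\{n,\cS(d,\rho,\epsilon)\}$.
\begin{itemize}
\item A deterministic one pass algorithm (Algorithm~\ref{alg:main}) with this much space is strongly $\epsilon$-accurate on all prefixes and all queries.
\item A randomized one pass algorithm needs this much space to be weakly $\epsilon$-accurate on one query with probability $2/3$.
\end{itemize}
\end{theorem}

We list three consequences; see Remark~\ref{rem:values} and Corollary~\ref{cor:sparse}.
\begin{itemize}
\item For $d,\rho=\Theta(\log n)$ we have $\cS\le e^{(1-\Omega(1))\rho}/\epsilon$. This improves the bound $e^{\rho+o(\rho)}/\epsilon$ of \cite{cfi+26a} by a factor $n^{\Omega(1)}$, and the new exponent is optimal.
\item Whenever $d$, $\rho$ and $\log(1/\epsilon)$ are polylogarithmic in $n$, our two bounds agree up to polylogarithmic factors. This includes both regimes above, the missing range $1<a\le2$, and all intermediate temperatures.
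\item For $d=O(\log n)$ and $B=o(\sqrt{\log n})$, with keys and values arriving together, we obtain Eq.~\eqref{eq:source} deterministically, with $\epsilon_1=0$ and $\epsilon_2=1/\poly(n)$, in $O(kd)+n^{o(1)}$ words. For larger $B$ the term $n^{o(1)}$ becomes $\cS(d,B^2,\epsilon_2)$, up to the polynomial factors above.
\end{itemize}

The result has two limitations. First, queries take time nearly linear in the space, but an update can take time exponential in it. The algorithms of \cite{alsy23,ksh+25} have efficient updates. Second, the lower bound is for rows of bounded Euclidean norm, as in \cite{ksh+25,cfi+26a}. We do not claim it for the smaller class of entrywise bounded rows.

The difficulty in the upper bound is the softmax denominator. It depends on the keys and can vary by a factor exponential in $\rho$ from one query to another. Earlier proofs bound it from below and treat the numerator separately. We instead bound the singular values of the \emph{normalized} attention matrix (Theorem~\ref{thm:spectrum}). To do so, we run a heat flow on the queries and the keys, and show that a normalized Schatten quasi-norm can only grow along it. At infinite time this quasi-norm becomes an ordinary integral, which is easy to estimate.

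\paragraph{Roadmap.} Section~\ref{sec:related} reviews earlier work and the origin of our tools. Section~\ref{sec:preli} collects notation and basic facts. Section~\ref{sec:analysis} proves the spectral bound, and then the main theorem and its corollary. Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

We discuss three lines of work: streaming attention, coresets, and spectral inequalities.

\paragraph{Streaming Attention}
After \cite{alsy23}, sublinear space was obtained for clusterable keys \cite{zhmk24}. For general bounded keys, Kochetkova, Sheth, Han, Zandieh and Kapralov \cite{ksh+25} used discrepancy to reach space about $e^{2\rho}/\epsilon$. Haris and Onak \cite{ho25} proved linear lower bounds for unrestricted inputs. The closest work to ours is \cite{cfi+26a}, whose algorithms combine polynomial sketches, discrepancy and space partitioning. Our lower bound borrows their idea of letting the encoder send side information, and applies it to the exact spectrum of the kernel on the sphere. Decoding through the spectrum of a kernel matrix also appears in \cite{lww21}. The sequel \cite{cfi+26b} studies constant error under a restriction on the angles between keys and queries, for $d/\log n\to\infty$. See also \cite{hy26,fho26} for other recent work on the size of attention states.

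\paragraph{Coresets and Discrepancy}
Phillips and Tai \cite{pt20} built near-optimal kernel density coresets from discrepancy bounds. For attention, Liberty, Andoni and Kleiner \cite{lak26} proved that coresets of size $O(\sqrt d\,e^{\rho+o(\rho)}/\epsilon)$ exist, with a nearly matching lower bound in high dimension. Cohen \cite{coh26} reduced the factor $e^{o(\rho)}$ to $\sqrt{\log(1+\rho)}$ for centered keys, and gave a polynomial time construction. Our passage from singular values to an algorithm uses three standard tools: optimal designs \cite{kw60}, the partial coloring argument of Gluskin and Giannopoulos \cite{glu89,gia97}, and merge-and-reduce \cite{bs80}. The last is also used in \cite{ksh+25,cfi+26a}.

\paragraph{Heat Flow and Sum Rules}
Monotonicity along a heat flow is a known route to inequalities with Gaussian extremizers \cite{cll04,bcct08}. The commutator identity in Lemma~\ref{lem:sumrule} is an analogue of the Thomas--Reiche--Kuhn sum rule. Harrell and Stubbe \cite{hs97} derived eigenvalue inequalities from such identities. Stubbe \cite{stu10} proved sharp Lieb--Thirring inequalities by combining a sum rule, a monotone quantity and a semiclassical limit, and our proof has the same outline. We have not seen Theorem~\ref{thm:gauss} or Theorem~\ref{thm:spectrum} in the literature.

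\section{Preliminary}\label{sec:preli}

\paragraph{Notations.}
Logarithms are natural. We write $|x|$ or $\|x\|_2$ for the Euclidean norm of a vector. For a matrix, $\|M\|_\infty$ is the largest absolute entry, $\|M\|$ the spectral norm and $\|M\|_F$ the Frobenius norm. The singular values of a matrix or compact operator are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, and $\|M\|_{S_p}:=(\sum_i\sigma_i(M)^p)^{1/p}$. We often use $\sigma_i(UMW)\le\|U\|\|W\|\sigma_i(M)$. The density of $\mathcal N(0,vI_d)$ is $\gamma_v$.

We divide key rows and query rows by $\sqrt d$. The resulting keys $k_j$ and queries $q$ lie in $\Ball:=\{x\in\R^d:|x|^2\le\rho\}$, and the scores are $\langle q,k_j\rangle$.

Throughout, $n\ge3$, $d\ge2$, $\rho\ge1/n$ and $\epsilon\in(0,1)$, and we put $L:=d+\rho+\log(n/\epsilon)$. Entries of $Q,K,V$ are integer multiples of $2^{-b}$ of magnitude at most $2^b$. Here $b=\lceil C_0\log(nL/\epsilon)\rceil$, and $C_0$ is any sufficiently large constant. A word has $O(b)$ bits. The set $\cQ\subset\Ball$ of all possible queries is finite, with $\log|\cQ|=O(bd)$.

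\subsection{The Function $\cS$}

Let $p(\ell):=\log(1+d/\ell)/\Delta(\ell)$. It decreases strictly from $\infty$ to $0$ on $(0,\infty)$. Define $\bar\ell$ by $p(\bar\ell)=1$ and $\ell_\epsilon$ by $\lambda(\ell_\epsilon)=\epsilon$. Put $\ell_*:=\max\{\bar\ell,\ell_\epsilon\}$ and $p_*=p_*(\epsilon):=p(\ell_*)\le1$.

\begin{lemma}\label{lem:S}
Write $\cS(\epsilon)=\cS(d,\rho,\epsilon)$.
\begin{itemize}
\item {\bf Part 1.} The maximum defining $\cS(\epsilon)$ is attained at $\ell_*$, and $\cS(\epsilon)=N(\ell_*)(\lambda(\ell_*)/\epsilon)^{p_*}$.
\item {\bf Part 2.} $\ell_*\le2\rho+2\log(1/\epsilon)$ and $1/p_*=O(\log(1/\epsilon)+\log(2+d/\rho))$.
\item {\bf Part 3.} $1\le\cS(\epsilon/t)\le t\,\cS(\epsilon)$ for $t\ge1$.
\item {\bf Part 4.} If $d=O(\log n)$, $\rho=o(\log n)$ and $\epsilon\ge1/\poly(n)$, then $\cS(\epsilon)=n^{o(1)}$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.} We have $(\log N)'(\ell)=\log(1+d/\ell)$. So the maximized function increases on $[0,\ell_\epsilon]$, and beyond $\ell_\epsilon$ its logarithmic derivative is $(p(\ell)-1)\Delta(\ell)$. The maximum is therefore at $\ell_*$. The formula follows because either $\lambda(\ell_*)=\epsilon$, or $\lambda(\ell_*)<\epsilon$ and $p_*=1$.

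{\bf Proof of Part 2.} The equation $e^{\Delta(\bar\ell)}=1+d/\bar\ell$ gives $\bar\ell(\bar\ell+d)=d\rho$, so $\bar\ell\le\rho$. Since $\Delta$ is concave and positive, $\ell_\epsilon\Delta(\ell_\epsilon)\le2\log(1/\epsilon)$. Also $\Delta(\ell)\ge1$ for $\ell\ge2\rho$. This proves the first bound. If $p_*<1$ then $\ell_*=\ell_\epsilon$. In that case $1/p_*\le2\ell_\epsilon\Delta(\ell_\epsilon)/d$ when $\ell_\epsilon\ge d$, and $1/p_*\le\Delta(d)/\log2$ otherwise.

{\bf Proof of Part 3.} This is immediate from Definition~\ref{def:S}.

{\bf Proof of Part 4.} Fix $c>0$ and let $\ell=c\log n$. Then $\log(1/\lambda(\ell))\ge\frac\ell2\arsinh(\ell/\rho)$, which exceeds $\log(1/\epsilon)$ for large $n$. Hence $\ell_*=o(\log n)$, and $\log\cS(\epsilon)\le\log N(\ell_*)\le\ell_*+\ell_*\log(1+d/\ell_*)=o(\log n)$.
\end{proof}

\subsection{Hellinger Affinity}

For nonzero finitely supported positive measures $\alpha=\sum_i\alpha_i\delta_{q_i}$ and $\beta=\sum_j\beta_j\delta_{k_j}$, define a matrix and a number by
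\begin{align*}
G[\alpha,\beta]_{i,j}:=\sqrt{\alpha_i}\,e^{-|q_i-k_j|^2/2}\sqrt{\beta_j},\qquad
H_v(\alpha,\beta):=\int_{\R^d}\sqrt{(\alpha*\gamma_v)(\beta*\gamma_v)}\dd x .
\end{align*}
By Cauchy--Schwarz, $\sqrt{fg}*\gamma_u\le\sqrt{(f*\gamma_u)(g*\gamma_u)}$. So $H_v$ is nondecreasing in $v$. Put
\begin{align*}
\sC:=\min_{0\le\tau<1}e^{(1-\tau)\rho}(1-\tau^2)^{-d/2}.
\end{align*}
The minimum is attained where $1-\tau^2=\tau d/\rho$, that is, at $\tau=e^{-\Delta(0)}$.

\begin{lemma}\label{lem:cap}
If $\alpha$ and $\beta$ are supported in $\Ball$, then $H_{1/2}(\alpha,\beta)^2\le\sC\sum_{i,j}\alpha_i\beta_je^{-|q_i-k_j|^2/2}$.
\end{lemma}
\begin{proof}
Take the minimizing $\tau$, and let $v=1/(1+\tau)\ge1/2$ and $u=1/(1-\tau^2)$. Monotonicity and Cauchy--Schwarz give $H_{1/2}^2\le H_v^2\le\int(\alpha*\gamma_v)(\beta*\gamma_v)/\gamma_u$. Since $2/v-1/u=(1+\tau)^2$, completing the square gives
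\begin{align*}
\int\frac{\gamma_v(x-q)\gamma_v(x-k)}{\gamma_u(x)}\dd x=(1-\tau^2)^{-d/2}\,e^{(1-\tau)(|q|^2+|k|^2)/2}\,e^{-|q-k|^2/2}.
\end{align*}
It remains to use $|q|^2,|k|^2\le\rho$.
\end{proof}

\subsection{Two Classical Spectra}

\begin{lemma}[Mehler's formula, see \cite{fol89}]\label{lem:mehler}
For $\Delta>0$, the operator on $L^2(\R^d)$ with kernel $\exp(\langle q,k\rangle-\frac{\cosh\Delta}2(|q|^2+|k|^2))$ is positive. Its eigenvalues are $(2\pi)^{d/2}e^{-(i_1+\cdots+i_d+d/2)\Delta}$, for integers $i_1,\ldots,i_d\ge0$. For $p>0$, the sum of their $p$-th powers is $(2\pi)^{pd/2}(2\sinh(p\Delta/2))^{-d}$.
\end{lemma}

\begin{lemma}[Funk--Hecke and addition formulas, see \cite{ah12,mny06}]\label{lem:sphere}
On the sphere $|x|^2=\rho$ in $\R^d$ there is an expansion $e^{\langle x,x'\rangle-\rho}=\sum_{\ell\ge0}\mu_\ell D_\ell C_\ell(x,x')$ with the following properties.
\begin{itemize}
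\item $D_\ell\ge\binom{d+\ell-2}{\ell}$ is the dimension of the space of spherical harmonics of degree $\ell$.
\item $C_\ell$ is a positive semidefinite kernel with $C_\ell(x,x)=1$.
\item For every $x$ and uniform $x'$, we have $\E[C_\ell(x,x')^2]=1/D_\ell$ and $\E[e^{\langle x,x'\rangle-\rho}]=\mu_0$.
\item $\mu_\ell/\mu_0=I_{\ell+d/2-1}(\rho)/I_{d/2-1}(\rho)>0$, where $I_\nu$ is the modified Bessel function.
\end{itemize}
\end{lemma}

Amos \cite{amo74} proved that $I_{\nu+1}(\rho)/I_\nu(\rho)\ge\rho/(\nu+1+\sqrt{\rho^2+(\nu+1)^2})$ for $\nu\ge0$. In our notation this says $\mu_{j+1}/\mu_j\ge e^{-\Delta(j)}$. Since $\Delta$ is increasing,
\begin{align}\label{eq:amos}
\mu_\ell/\mu_0\ge\lambda(\ell)\qquad\text{for all integers }\ell\ge0 .
\end{align}

\section{Analysis}\label{sec:analysis}

Section~\ref{sec:gauss} proves an inequality for Gaussian kernel matrices, and Section~\ref{sec:spectrum} applies it to attention. Section~\ref{sec:color} uses the result to discard keys. Section~\ref{sec:hard} constructs the hard instance. The main theorem is in Section~\ref{sec:main}, and Section~\ref{sec:sparse} returns to the problem of \cite{alsy23}.

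\subsection{A Gaussian Kernel Inequality}\label{sec:gauss}

\begin{theorem}\label{thm:gauss}
Assume the following.
\begin{itemize}
\item Let $0<p\le1$, $\Delta>0$ and $\omega:=2\sinh\Delta\tanh(p\Delta/2)$.
\item Let $\alpha,\beta$ be nonzero finitely supported positive measures on $\Ball$.
\end{itemize}
Then $\|G[\alpha,\beta]\|_{S_p}\le\Gamma(p,\Delta)\,H_{1/4}(\alpha,\beta)$, where
\begin{align*}
\Gamma(p,\Delta):=\omega^{d/2}\,(2\sinh(p\Delta/2))^{-d/p}\,e^{(\cosh\Delta-1-\omega/2)\rho}.
\end{align*}
\end{theorem}

Both sides are continuous in $p$. So in this subsection we assume $p<1$, and we write $r:=p/2<1/2$.

\paragraph{A scalar inequality.}
Define the even nonnegative functions
\begin{align*}
\sE(\delta)&:=\cosh r\delta,\\
\sR(\delta)&:=2\sinh\delta\,\sinh r\delta=\cosh((1+r)\delta)-\cosh((1-r)\delta),\\
\sJ(\delta)&:=2\sinh\delta\,\sinh((1-r)\delta)=\cosh((2-r)\delta)-\cosh r\delta .
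\end{align*}
The ratio $\omega(\delta):=\sR/\sE=2\sinh\delta\tanh r\delta$ is an increasing diffeomorphism of $(0,\infty)$. The addition formulas give
\begin{align}\label{eq:hyp}
\frac{\sJ}{\sE}=2\sinh^2\delta-\omega\cosh\delta,\qquad
\cosh\delta-\frac\omega2=\frac{\cosh((1-r)\delta)}{\cosh r\delta}\ge1 .
\end{align}
On $(0,\infty)$ define $\kappa:=(\sJ/\sE)'/\omega'$ and $\theta:=\kappa\omega-\sJ/\sE$.

\begin{lemma}\label{lem:scalar}
For every $\delta_0>0$ we have $\kappa(\delta_0)>0$, and $\sJ(\delta)+\theta(\delta_0)\sE(\delta)\ge\kappa(\delta_0)\sR(\delta)$ for all $\delta\in\R$.
\end{lemma}
\begin{proof}
Write $\sJ/\sE=\omega h$ with $h(\delta)=\sinh((1-r)\delta)/\sinh r\delta$. We have $h'>0$ on $(0,\infty)$, because $x\coth(x\delta)$ increases with $x>0$. Hence $\kappa=h+\omega h'/\omega'>0$ and $\theta=\omega^2h'/\omega'>0$.

The function $F:=\sJ+\theta(\delta_0)\sE-\kappa(\delta_0)\sR$ is a nonzero linear combination of eight real exponentials. By Rolle's theorem it has at most seven real zeros, counted with multiplicity. It is even, so at most three are positive. It is positive at $0$, and it is positive near $+\infty$ because $2-r>1+r$. So the number of positive zeros is even, and hence at most two. By the definition of $\kappa$ and $\theta$, both $F/\sE$ and its derivative vanish at $\delta_0$. Thus $\delta_0$ is a double zero and the only positive zero, and $F$ never changes sign.
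\end{proof}

\paragraph{The flow.}
Let $\Delta_0:=\Delta$, and write $a_t:=\cosh\Delta_t$ and $\omega_t:=\omega(\Delta_t)$. Define $\Delta_t$ by the differential equation
\begin{align*}
\dot\omega_t=-\omega_t(4a_t-\omega_t).
\end{align*}
By Eq.~\eqref{eq:hyp}, $4+\omega_t\le4a_t-\omega_t\le4a_0$. So the solution exists for all $t\ge0$, stays positive, and decreases to $0$. Write $\kappa_t=\kappa(\Delta_t)$ and $\theta_t=\theta(\Delta_t)$. Differentiating the first identity in Eq.~\eqref{eq:hyp} gives $\kappa_t+a_t=(4a_t-\omega_t)\sinh\Delta_t/\omega'(\Delta_t)$. Therefore
\begin{align}\label{eq:ode}
\kappa_t+a_t=-\dot a_t/\omega_t=-\tfrac12\coth(r\Delta_t)\,\dot\Delta_t,\qquad \theta_t=2-2a_t^2-\dot a_t .
\end{align}
Next put
\begin{align*}
m_t:=\exp\Big(-2\int_0^ta_s\dd s\Big),\qquad v_t:=\int_0^tm_s^2\dd s,\qquad u_t:=m_t^2/\omega_t .
\end{align*}
Then $\dot u_t=-m_t^2=-\omega_tu_t$, so $u_t+v_t=1/\omega_0$. Let $u$ and $v>0$ be the limits of $u_t$ and $v_t$ as $t\to\infty$. Since $\int_0^\infty\omega_t\dd t\le\int_0^{\omega_0}\frac{\mathrm dx}{4+x}$, we have $u\omega_0\ge4/(4+\omega_0)$, and hence $v\le1/(4+\omega_0)$. With $c:=u/(u+v)=u\omega_0$, this gives
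\begin{align}\label{eq:quarter}
v/c\le1/4 .
\end{align}

Define measures $f:=e^{(a_0-1)|q|^2}\alpha$ and $g:=e^{(a_0-1)|k|^2}\beta$. For $t>0$ define
\begin{align*}
\cA_t(q):=(f*\gamma_{v_t})(m_tq)\,e^{-a_t|q|^2},\qquad
\cB_t(k):=(g*\gamma_{v_t})(m_tk)\,e^{-a_t|k|^2}.
\end{align*}
The function $F_t(q)=(f*\gamma_{v_t})(m_tq)$ solves $\partial_tF_t=\frac12\nabla^2F_t-2a_t\,q\cdot\nabla F_t$, where $\nabla^2$ is the Laplacian. Together with Eq.~\eqref{eq:ode}, this gives
\begin{align}\label{eq:pde}
\partial_t\cA_t=\tfrac12\nabla^2\cA_t-(2-\theta_t)|q|^2\cA_t+a_td\,\cA_t ,
\end{align}
and $\cB_t$ solves the same equation. Let $M_t$ be the operator on $L^2(\R^d)$ with kernel
\begin{align*}
M_t(q,k):=\sqrt{\cA_t(q)}\;e^{\langle q,k\rangle}\sqrt{\cB_t(k)} .
\end{align*}
Let $M_t^\circ$ be the operator of Lemma~\ref{lem:mehler} with parameter $\Delta_t$. Put $\Psi(t):=\|M_t\|_{S_p}^p$ and $\Psi^\circ(t):=\|M_t^\circ\|_{S_p}^p$.

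We need four regularity facts. Their constants are uniform for $t$ in a compact subset of $(0,\infty)$.
\begin{itemize}
\item[(R1)] $\cA_t$ is a Gaussian times a finite positive sum of exponentials of linear functions. So all derivatives of $\log\cA_t$ in $(t,q)$ grow at most polynomially in $q$, and likewise for $\cB_t$. Since $a_t>1$, the kernel of $M_t$ is a Schwartz function. It depends smoothly, in Hilbert--Schmidt norm, on the time parameters of $\cA$ and of $\cB$.
\item[(R2)] $M_t$ and $M_t^*$ are injective, by uniqueness of the Laplace transform. So there are real orthonormal bases $(\phi_i)$ and $(\psi_i)$ of $L^2(\R^d)$ with $M_t\psi_i=\sigma_i\phi_i$, $M_t^*\phi_i=\sigma_i\psi_i$ and $\sigma_i>0$. By (R1) they consist of Schwartz functions.
\item[(R3)] $f*\gamma_{v_t}$ and $g*\gamma_{v_t}$ are bounded, so $\sigma_i\le C\sigma_i(M_t^\circ)$. This constant is also uniform over $t\ge1$. In particular $\sum_i\sigma_i^s$ is locally bounded in $t$ for every $s>0$.
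\item[(R4)] By (R1), $\||q|^s\phi_i\|_2\le C_s/\sigma_i$ for every $s\ge1$. Jensen's inequality gives $\||q|\phi_i\|_2^2\le(C_s/\sigma_i)^{2/s}$, and likewise for $\psi_i$. Taking $s>2/p$ shows that $\sum_i\sigma_i^p(\||q|\phi_i\|_2^2+\||k|\psi_i\|_2^2)$ is locally bounded in $t$.
\end{itemize}
For fixed $t$, define
\begin{align*}
X_{ij}:=\int q\,\phi_i\phi_j\dd q,\quad Y_{ij}:=\int k\,\psi_i\psi_j\dd k,\quad
W_{ij}:=|X_{ij}|^2+|Y_{ij}|^2,\quad \delta_{ij}:=\log\frac{\sigma_i}{\sigma_j}.
\end{align*}
The vectors $X_{ij},Y_{ij}\in\R^d$ are symmetric in $i$ and $j$. By Parseval's identity, the sum in (R4) equals $\sum_{i,j}\sigma_j^pW_{ij}$.

\begin{lemma}[Sum rule]\label{lem:sumrule}
For every $t>0$ and every $i$, we have $\sum_j2\sinh(\delta_{ij})\,\langle X_{ij},Y_{ij}\rangle=d$.
\end{lemma}
\begin{proof}
Fix a coordinate $s\in[d]$ and let $\mathcal D:=\partial_s-\frac12\partial_s\log\cA_t$. Differentiating the kernel gives $\mathcal DM_t=M_tk_s$. Hence $\langle\phi_i,\mathcal D\phi_j\rangle=(\sigma_i/\sigma_j)(Y_{ij})_s$. Both $\mathcal D$ and its formal adjoint $\mathcal D^*$ preserve Schwartz functions. We get
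\begin{align*}
1=\langle\mathcal D^*\phi_i,q_s\phi_i\rangle-\langle q_s\phi_i,\mathcal D\phi_i\rangle
=\sum_j\Big(\frac{\sigma_i}{\sigma_j}-\frac{\sigma_j}{\sigma_i}\Big)(X_{ij})_s(Y_{ij})_s ,
\end{align*}
where the first step uses $\mathcal Dq_s-q_s\mathcal D=I$, and the second step is Parseval's identity in the basis $(\phi_j)$. Now sum over $s$.
\end{proof}

\begin{lemma}[Monotonicity]\label{lem:monotone}
The ratio $\Psi(t)/\Psi^\circ(t)$ is nondecreasing on $(0,\infty)$.
\end{lemma}
\begin{proof}
We drop the subscript $t$.

{\bf The derivative of $\Psi$.} For $\eta>0$ let $\chi_\eta(x):=(x+\eta)^r-\eta^r$ and $\Psi_\eta:=\tr\chi_\eta(M^*M)=\tr\chi_\eta(MM^*)$. The function $\chi_\eta$ is holomorphic near $[0,\infty)$ and vanishes at $0$. So $\frac{\mathrm d}{\mathrm dt}\tr\chi_\eta(U)=\tr(\chi_\eta'(U)\dot U)$ for every curve $U$ of positive operators that is $C^1$ in trace norm. By (R1) and the chain rule, we may vary $\cA$ and $\cB$ separately and add the results.

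First vary $\cA$. The operator $U=M^*M$ has kernel
\begin{align*}
U(k,k')=\sqrt{\cB(k)\cB(k')}\int\cA(q)\,e^{\langle q,k+k'\rangle}\dd q .
\end{align*}
After integration by parts, the Laplacian in Eq.~\eqref{eq:pde} contributes the kernel $\frac12|k+k'|^2U(k,k')$ to $\dot U$. The other two terms contribute $M^*(ad-(2-\theta)|q|^2)M$. Expanding $|k+k'|^2$, we obtain
\begin{align*}
\langle\psi_j,\dot U\psi_j\rangle=\sum_i(\sigma_i^2+\sigma_j^2)|Y_{ij}|^2-(2-\theta)\sigma_j^2\sum_i|X_{ij}|^2+ad\,\sigma_j^2 .
\end{align*}
Varying $\cB$ in $MM^*$ gives the same expression with $X$ and $Y$ exchanged. Hence
\begin{align*}
\dot\Psi_\eta=\sum_j\chi_\eta'(\sigma_j^2)\Big(\sum_iW_{ij}\big(\sigma_i^2+(\theta-1)\sigma_j^2\big)+2ad\,\sigma_j^2\Big).
\end{align*}
Integrate this over a compact time interval and let $\eta\downarrow0$. Then $\Psi_\eta\to\Psi$, since $0\le\chi_\eta(x)\le x^r$, and $\chi_\eta'(\sigma_j^2)\uparrow r\sigma_j^{p-2}$. Monotone convergence applies to the terms $W_{ij}\sigma_i^2$. Dominated convergence applies to the other terms, by (R3) and (R4). It follows that $\Psi$ is locally absolutely continuous. Moreover, for almost every $t$, the sum $\sum_{i,j}W_{ij}\sigma_i^2\sigma_j^{p-2}$ is finite and
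\begin{align}\label{eq:derivative}
\dot\Psi-pad\,\Psi=r\sum_{i,j}W_{ij}\big(\sigma_i^2\sigma_j^{p-2}+(\theta-1)\sigma_j^p\big).
\end{align}

{\bf The lower bound.} Fix such a $t$. Multiply Lemma~\ref{lem:sumrule} by $\sigma_i^p=(\sigma_i\sigma_j)^re^{r\delta_{ij}}$ and sum over $i$. The double sum converges absolutely, because $1+r\le2-r$ gives $\sigma_i^p\,|2\sinh\delta_{ij}|\le\sigma_i^2\sigma_j^{p-2}+\sigma_j^2\sigma_i^{p-2}$. Averaging the terms $(i,j)$ and $(j,i)$ yields
\begin{align}\label{eq:summed}
d\,\Psi=\sum_{i,j}\langle X_{ij},Y_{ij}\rangle(\sigma_i\sigma_j)^r\,\sR(\delta_{ij}).
\end{align}
We can now compute
\begin{align*}
\dot\Psi-pad\,\Psi
=&~r\sum_{i,j}W_{ij}(\sigma_i\sigma_j)^r\big(\sJ(\delta_{ij})+\theta\,\sE(\delta_{ij})\big)\\
\ge&~r\kappa\sum_{i,j}W_{ij}(\sigma_i\sigma_j)^r\,\sR(\delta_{ij})\\
\ge&~p\kappa d\,\Psi ,
\end{align*}
where the first step averages the terms $(i,j)$ and $(j,i)$ in Eq.~\eqref{eq:derivative}, the second step is Lemma~\ref{lem:scalar}, and the third step uses $W_{ij}\ge2\langle X_{ij},Y_{ij}\rangle$ and Eq.~\eqref{eq:summed}. On the other hand, Lemma~\ref{lem:mehler} and Eq.~\eqref{eq:ode} give $\dot\Psi^\circ/\Psi^\circ=-dr\coth(r\Delta_t)\dot\Delta_t=pd(\kappa+a)$. Thus $\dot\Psi/\Psi\ge\dot\Psi^\circ/\Psi^\circ$ almost everywhere.
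\end{proof}

The second part of the next lemma is a limit theorem of Szeg\H{o} type \cite{kms53}. We include its proof by the method of moments.

\begin{lemma}[Endpoints]\label{lem:ends}
The flow has the following limits.
\begin{itemize}
\item {\bf Part 1.} $\liminf_{t\to0}\Psi(t)\ge\|G[\alpha,\beta]\|_{S_p}^p$.
\item {\bf Part 2.} $\lim_{t\to\infty}\Psi(t)/\Psi^\circ(t)=\int\gamma_u\cdot\big((f*\gamma_v)(g*\gamma_v)\big)^{p/2}\dd x$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $w(z):=e^{-|z|^2/2}$, and define measures $\alpha_t:=e^{|q|^2}\cA_t(q)\dd q$ and $\beta_t:=e^{|k|^2}\cB_t(k)\dd k$. For every integer $j\ge1$, with $k_{j+1}:=k_1$,
\begin{align}\label{eq:cyclic}
\tr(M_t^*M_t)^j=\int\prod_{i=1}^jw(q_i-k_i)\,w(q_i-k_{i+1})\dd\alpha_t(q_i)\dd\beta_t(k_i).
\end{align}
These traces are the moments of the finite measure $\sum_i\sigma_i^2\delta_{\sigma_i^2}$. For finite measures on a common compact interval, convergence of all moments implies convergence of the integrals of all continuous functions. We apply this to the function $\min\{x^{r-1},R\}$, whose integral is $\Psi_R(t):=\sum_i\min\{\sigma_i^p,R\sigma_i^2\}$.

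{\bf Proof of Part 1.} As $t\to0$, we have $\alpha_t\to\alpha$ and $\beta_t\to\beta$ weakly. The integrand in Eq.~\eqref{eq:cyclic} is bounded and continuous, so the trace tends to $\tr(G^\top G)^j$, where $G=G[\alpha,\beta]$. The case $j=1$ shows that $\|M_t\|$ stays bounded. So $\Psi(t)\ge\Psi_R(t)\to\sum_i\min\{\sigma_i(G)^p,R\sigma_i(G)^2\}$. Now let $R\to\infty$.

{\bf Proof of Part 2.} Let $s_t:=\omega_t^{-1/2}$. Then $M_t(q,k)=\mathsf a_t(q/s_t)\,w(q-k)\,\mathsf b_t(k/s_t)$, where
\begin{align*}
\mathsf a_t(x)=\sqrt{(f*\gamma_{v_t})(\sqrt{u_t}\,x)}\ \exp\Big(-\frac{a_t-1}{2\omega_t}|x|^2\Big),
\end{align*}
and $\mathsf b_t$ is defined in the same way from $g$. As $t\to\infty$, we have $\omega_t\sim p\Delta_t^2$ and $a_t-1\sim\Delta_t^2/2$. So $\mathsf a_t$ converges locally uniformly to $\mathsf a(x):=\sqrt{(f*\gamma_v)(\sqrt u\,x)}\,e^{-|x|^2/(4p)}$, and it is dominated by a fixed Gaussian. In the same way $\mathsf b_t\to\mathsf b$.

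In Eq.~\eqref{eq:cyclic}, substitute $q_1=s_tx$ and write each other variable as $s_tx$ plus an offset. Dominated convergence gives
\begin{align*}
s_t^{-d}\tr(M_t^*M_t)^j\to w^{*2j}(0)\int(\mathsf{ab})^{2j}\dd x=(2\pi)^{-d}\iint\big(\mathsf a(x)\mathsf b(x)\widehat w(\xi)\big)^{2j}\dd x\dd\xi ,
\end{align*}
where $\widehat w(\xi)=(2\pi)^{d/2}e^{-|\xi|^2/2}$. The norms $\|M_t\|$ are bounded by (R3). Hence $s_t^{-d}\Psi_R(t)$ tends to $(2\pi)^{-d}\iint\min\{(\mathsf{ab}\widehat w)^p,R(\mathsf{ab}\widehat w)^2\}$.

The truncation affects only singular values below $\eta:=R^{-1/(2-p)}$. By (R3) and Lemma~\ref{lem:mehler}, uniformly over $t\ge1$,
\begin{align*}
s_t^{-d}(\Psi(t)-\Psi_R(t))\le\eta^{r}s_t^{-d}\sum_i\sigma_i^{r}=O\big(\eta^r(s_t\Delta_t)^{-d}\big)=O(\eta^r).
\end{align*}
Letting $R\to\infty$, we get $s_t^{-d}\Psi(t)\to(2\pi)^{-d}\int\widehat w^p\int(\mathsf{ab})^p$. The same argument applies to $M_t^\circ$, with $\mathsf a=\mathsf b=e^{-|x|^2/(4p)}$. Dividing the two limits and rescaling $x$ by $\sqrt u$ proves the claim.
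\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
We have
\begin{align*}
\frac{\|G[\alpha,\beta]\|_{S_p}}{(2\pi)^{d/2}(2\sinh r\Delta)^{-d/p}}
\le&~\Big(\int\gamma_u\cdot\big((f*\gamma_v)(g*\gamma_v)\big)^{p/2}\dd x\Big)^{1/p}\\
\le&~\int\gamma_u\sqrt{(f*\gamma_v)(g*\gamma_v)}\dd x\\
=&~H_{v/c}(\gamma_{1/\omega_0}f,\ \gamma_{1/\omega_0}g)\\
\le&~(\omega_0/2\pi)^{d/2}\,e^{(a_0-1-\omega_0/2)\rho}\,H_{1/4}(\alpha,\beta).
\end{align*}
The first step combines Lemmas~\ref{lem:mehler}, \ref{lem:monotone} and~\ref{lem:ends}. The second step is Jensen's inequality. The third step uses the identity $\gamma_u(x)\gamma_v(q-x)=\gamma_{u+v}(q)\gamma_{cv}(x-cq)$, the relation $u+v=1/\omega_0$, and the substitution $x=cx'$. For the last step, note that $\gamma_{1/\omega_0}f=(\omega_0/2\pi)^{d/2}e^{(a_0-1-\omega_0/2)|q|^2}\alpha$, and likewise for $g$. The coefficient of $|q|^2$ is nonnegative by Eq.~\eqref{eq:hyp}, and $H_{v/c}\le H_{1/4}$ by Eq.~\eqref{eq:quarter}.
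\end{proof}

\subsection{The Spectrum of the Attention Matrix}\label{sec:spectrum}

A \emph{weighted key set} is a finite list $C=((k_j,w_j))_{j\in[m]}$ with $k_j\in\Ball$ and $w_j>0$. Its normalizer and its attention matrix $P\in\R^{\cQ\times[m]}$ are
\begin{align*}
Z_C(q):=\sum_jw_je^{\langle q,k_j\rangle},\qquad P_{q,j}:=w_je^{\langle q,k_j\rangle}/Z_C(q).
\end{align*}

\begin{theorem}\label{thm:spectrum}
Every nonempty weighted key set admits a positive probability vector $\nu\in\R^m$ with the following property. For all probability vectors $\pi$ on $\cQ$ and all $\eta\in(0,1)$, with $p=p_*(\eta)$,
\begin{align*}
\big\|\diag(\pi)^{1/2}\,P\,\diag(\nu)^{-1/2}\big\|_{S_p}^p\le\eta^p\,\cS(d,\rho,\eta).
\end{align*}
\end{theorem}
\begin{proof}
Let $\bar w_j:=w_je^{|k_j|^2/2}$ and $z(q):=\sum_j\bar w_je^{-|q-k_j|^2/2}$. Then $P_{q,j}=\bar w_je^{-|q-k_j|^2/2}/z(q)$. We regard vectors indexed by queries or keys as measures on $\Ball$.

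{\bf Choice of $\nu$.} Let $\pi^*$ maximize $H_{1/2}(\pi/z,\bar w)$ over probability vectors $\pi$, and call the maximum $h>0$. Lemma~\ref{lem:cap} gives $h^2\le\sC$. Define
\begin{align*}
F_q:=\frac{\gamma_{1/2}(\cdot-q)}{z(q)},\qquad F:=\sum_q\pi_q^*F_q,\qquad \widetilde F:=\bar w*\gamma_{1/2},\qquad W:=\sqrt{\widetilde F/F}.
\end{align*}
For $q\in\cQ$ and $s>0$, maximality gives $\int\sqrt{(F+sF_q)\widetilde F}\le\sqrt{1+s}\,h$. Subtract $h=\int\sqrt{F\widetilde F}$, divide by $s$, and let $s\to0$. Fatou's lemma gives
\begin{align}\label{eq:kkt}
\int WF_q\dd x\le h\qquad\text{for all }q\in\cQ .
\end{align}
Let $b_j:=\int\gamma_{1/2}(x-k_j)/W(x)\dd x$. Then $\sum_j\bar w_jb_j=\int\widetilde F/W=h$. So $\nu_j:=\bar w_jb_j/h$ is a positive probability vector.

{\bf Bound on the affinity.} Given $\pi$, put $\alpha_q:=\pi_q/z(q)^2$ and $\beta_j:=\bar w_j^2/\nu_j$. The matrix in the theorem is exactly $G[\alpha,\beta]$. Let $e_q(x,x'):=\gamma_{1/2}(x-q)\gamma_{1/2}(x'-q)$. Then
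\begin{align*}
H_{1/4}(\alpha,\beta)^2
=&~\Big(\iint\Big(\sum_q\alpha_qe_q\Big)^{1/2}\Big(\sum_j\beta_je_{k_j}\Big)^{1/2}\dd x\dd x'\Big)^2\\
\le&~\sum_q\pi_q\Big(\int WF_q\Big)^2\cdot\sum_j\beta_jb_j^2\\
\le&~h^2\cdot h^2,
\end{align*}
where the first step uses $e_q(x,x')=\gamma_{1/4}(\frac{x+x'}2-q)\gamma_1(x-x')$, the second step is Cauchy--Schwarz with the weight $W(x)W(x')$, and the third step uses Eq.~\eqref{eq:kkt} and $\beta_jb_j^2=h\bar w_jb_j$. Thus $H_{1/4}(\alpha,\beta)\le\sC$.

{\bf Evaluation of the constant.} For $\ell\ge\bar\ell$, take $p=p(\ell)$ and $\Delta=\Delta(\ell)$ in Theorem~\ref{thm:gauss}. Then $e^{p\Delta}=1+d/\ell$, which gives
\begin{align*}
\tanh\frac{p\Delta}2=\frac d{d+2\ell},\qquad\omega=\frac d\rho,\qquad\Big(2\sinh\frac{p\Delta}2\Big)^{-d}=N(\ell)\,e^{-p(\ell+d/2)\Delta}.
\end{align*}
Let $\varphi(\ell):=\rho\cosh\Delta(\ell)-(\ell+d/2)\Delta(\ell)$. The identities above say that
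\begin{align*}
\Gamma(p,\Delta)=N(\ell)^{1/p}(d/\rho)^{d/2}e^{\varphi(\ell)-\rho-d/2}.
\end{align*}
For $\tau=e^{-\Delta(0)}$ we have $1-\tau^2=\tau d/\rho$ and $\rho\tau=\rho\cosh\Delta(0)-d/2$. So $\sC=(\rho/d)^{d/2}e^{\rho+d/2-\varphi(0)}$. Finally $\varphi'(\ell)=-\Delta(\ell)$, so $e^{\varphi(\ell)-\varphi(0)}=\lambda(\ell)$. Altogether,
\begin{align}\label{eq:constant}
\|G[\alpha,\beta]\|_{S_p}\le\Gamma(p,\Delta)\cdot\sC=N(\ell)^{1/p}\lambda(\ell).
\end{align}
Take $\ell=\ell_*$ for the accuracy $\eta$, and apply Part 1 of Lemma~\ref{lem:S}.
\end{proof}

\subsection{Discarding Keys}\label{sec:color}

\begin{lemma}[Partial coloring]\label{lem:color}
Assume the following.
\begin{itemize}
\item Let $\eta\in(0,1)$, $\cS=\cS(d,\rho,\eta)$, $p=p_*(\eta)$ and $\zeta:=\eta\sqrt{2\log(4|\cQ|)}$.
\item Let $C$ be a weighted key set of size $m\ge40\,\cS/p$, with attention matrix $P$.
\end{itemize}
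Then some $x\in\{-1,0,1\}^m$ has at least $m/32$ entries equal to $-1$ and satisfies $\|Px\|_\infty\le2\zeta$.
\end{lemma}
\begin{proof}
Take $\nu$ from Theorem~\ref{thm:spectrum}. Let $J$ index its $m':=\lceil m/2\rceil$ smallest entries. Each of them is at most $1/m'$. For a probability vector $\pi$ on $\cQ$ put
\begin{align*}
\mathbf p_q:=\frac{\sqrt{m'}}\eta(P_{q,j})_{j\in J},\qquad\Sigma_\pi:=\sum_q\pi_q\mathbf p_q\mathbf p_q^\top .
\end{align*}
Write the eigenvalues of $\Sigma_\pi$ as $s_i^2$, with $s_i\ge0$. Theorem~\ref{thm:spectrum} gives $\sum_is_i^p\le\cS$. Since $\log(1+s^2)\le\frac2p\log(1+s^p)\le\frac2ps^p$, we get $\log\det(I+\Sigma_\pi)\le2\cS/p$.

Choose $\pi$ to maximize this determinant, and write $\Sigma=\Sigma_\pi$. The derivative toward each point mass is nonpositive, so
\begin{align*}
\mathbf p_q^\top(I+\Sigma)^{-1}\mathbf p_q\le\tr\big(\Sigma(I+\Sigma)^{-1}\big)\le m'\qquad\text{for all }q\in\cQ .
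\end{align*}
Thus for $\xi\sim\mathcal N(0,(I+\Sigma)^{-1})$, each sum $\sum_{j\in J}P_{q,j}\xi_j$ has variance at most $\eta^2$. By a union bound, with probability at least $1/2$ the vector $\xi$ lies in the symmetric convex set
\begin{align*}
\cK:=\Big\{x\in\R^J:\Big|\sum_{j\in J}P_{q,j}x_j\Big|\le\zeta\text{ for all }q\in\cQ\Big\}.
\end{align*}
Let $\gamma$ be the standard Gaussian measure on $\R^J$. The density of $\xi$ with respect to $\gamma$ is at most $\det(I+\Sigma)^{1/2}$. Hence $\gamma(\cK)\ge\frac12e^{-\cS/p}\ge e^{-m'/10}$, using $m'\ge20\,\cS/p\ge20$.

By symmetry of $\cK$, we have $\gamma(\cK+y)\ge e^{-|y|^2/2}\gamma(\cK)$ for all $y$. Therefore
\begin{align*}
\sum_{\chi\in\{\pm1\}^J}\gamma(\cK+\chi/2)\ge2^{m'}e^{-m'/8}e^{-m'/10}\ge e^{0.46m'} .
\end{align*}
So some point lies in at least $e^{0.46m'}$ of these translates. A Hamming ball of radius $m'/8$ has at most $e^{0.38m'}$ points. Hence two of the corresponding sign vectors $\chi,\chi'$ differ in more than $m'/8$ places. The vector $x=(\chi-\chi')/2$ lies in $\cK-\cK=2\cK$. One of $x$ and $-x$ has at least $m'/16\ge m/32$ entries equal to $-1$. Extend it by zero outside $J$.
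\end{proof}

\subsection{A Hard Instance}\label{sec:hard}

\begin{lemma}\label{lem:hard}
Let $R\ge2$ be a constant and let $\epsilon\le1/R$. There is a number $X\ge\cS(d,\rho,\epsilon)/\poly(L)$ with the following property. If $m:=\lfloor\min\{n,X\}/(R^2\log n)\rfloor$ is positive, then there are $\eta>0$ and points $k_1,\ldots,k_m$ with $|k_j|^2=\rho$, such that the matrix $G_{i,j}:=e^{\langle k_i,k_j\rangle-\rho}$ satisfies:
\begin{itemize}
\item {\bf Part 1.} At most $12m/(R\log n)$ eigenvalues of $G$ are smaller than $\eta/2$.
\item {\bf Part 2.} $\epsilon\|G\one_m\|_2\le5\eta\sqrt m/R$.
\end{itemize}
\end{lemma}
\begin{proof}
In the notation of Lemma~\ref{lem:sphere}, let $\ell:=\lfloor\ell_*\rfloor$ and $X:=D_\ell\min\{1,\mu_\ell/(\epsilon\mu_0)\}$. The standard entropy estimate for binomial coefficients gives $D_\ell\ge\binom{d+\ell}{\ell}/(d+\ell)^2\ge N(\ell)/(d+\ell+1)^3$. The function $\log N$ is concave, increasing and zero at $0$, so $N(\ell_*)\le N(1)N(\ell)\le e(d+1)N(\ell)$. Eq.~\eqref{eq:amos} gives $\mu_\ell/\mu_0\ge\lambda(\ell_*)$. By Parts 1 and 2 of Lemma~\ref{lem:S}, we conclude that $X\ge\cS/\poly(L)$.

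Draw the points independently and uniformly from the sphere. We define $\eta$ and a matrix $\Theta$ with unit diagonal in two cases.
\begin{itemize}
\item If $\mu_0X\le R$, let $\Theta:=G$ and $\eta:=1$. Since $0\le G_{i,j}\le1$, we have $\E[\Theta_{i,j}^2]\le\mu_0\le R/X$ for $i\ne j$. Also $m\mu_0\le1$.
\item If $\mu_0X>R$, let $\Theta_{i,j}:=C_\ell(k_i,k_j)$ and $\eta:=\mu_\ell D_\ell\ge\epsilon\mu_0X$. Then $\E[\Theta_{i,j}^2]=1/D_\ell\le1/X$ for $i\ne j$. Also $\epsilon(1+m\mu_0)/\eta\le1/(\mu_0X)+m/X$.
\end{itemize}
In both cases
\begin{align*}
G\succeq\eta\Theta,\qquad\E\|\Theta-I\|_F^2\le\frac m{R\log n},\qquad\epsilon(1+m\mu_0)\le\frac{2\eta}R .
\end{align*}
Given $k_i$, the off-diagonal entries in row $i$ of $G$ are independent, lie in $[0,1]$ and have mean $\mu_0$. So $\E\|G\one_m\|_2^2\le2m(1+m\mu_0)^2$. By Markov's inequality, some choice of points makes both $\|\Theta-I\|_F^2$ and $\|G\one_m\|_2^2$ at most three times these bounds. Part 2 follows. At most $4\|\Theta-I\|_F^2$ eigenvalues of $\Theta$ are below $1/2$, so Part 1 follows from $G\succeq\eta\Theta$.
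\end{proof}

\subsection{The Main Theorem}\label{sec:main}

Algorithm~\ref{alg:main} uses the parameters
\begin{align*}
h:=\lceil\log_2n\rceil,\qquad\delta:=\frac\epsilon{500h},\qquad\eta:=\frac\delta{2\sqrt{2\log(4|\cQ|)}},
\end{align*}
and an integer $m_0$ between $40\,\cS(d,\rho,\eta)/p_*(\eta)$ and twice this value. A \emph{summary} is an array of weighted key sets $C_0,\ldots,C_h$, all initially empty. Its value at $q$ is $\sum_sZ_{C_s}(q)$. The algorithm keeps $2d+1$ summaries: $\mathsf{den}$, and $\mathsf{num}_i^+,\mathsf{num}_i^-$ for $i\in[d]$.

\begin{algorithm}[!ht]
\caption{Deterministic one pass attention.}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Update}{key $k_j$, value $V_{j,*}$} \Comment{Theorem~\ref{thm:formal}}
  \State \Call{Insert}{$\mathsf{den},k_j,1$}
  \For{$i\in[d]$ with $V_{j,i}\ne0$}
    \State \Call{Insert}{$\mathsf{num}_i^{\mathrm{sign}(V_{j,i})},k_j,|V_{j,i}|$}
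  \EndFor
\EndProcedure
\Procedure{Insert}{summary $(C_0,\ldots,C_h)$, key $k$, weight $w$}
  \State $C\gets((k,w))$, $s\gets0$
  \While{$C_s\ne\emptyset$}
    \State Append $C_s$ to $C$, then set $C_s\gets\emptyset$ and $s\gets s+1$
    \While{$|C|>m_0$} \Comment{$P$ is the attention matrix of $C$}
      \State Find $x\in\{-1,0,1\}^{|C|}$ with at least $|C|/32$ entries $-1$ and $\|Px\|_\infty\le2\delta$ \label{line:search}
      \State Multiply each weight $w_j$ in $C$ by $1+x_j$, and delete the keys of weight $0$
    \EndWhile
  \EndWhile
  \State $C_s\gets C$
\EndProcedure
\Procedure{Query}{$q$}
  \State \Return $z$ with $z_i=(\mathsf{num}_i^+(q)-\mathsf{num}_i^-(q))/\mathsf{den}(q)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main Result, formal version of Theorem~\ref{thm:informal}]\label{thm:formal}
Assume the following.
\begin{itemize}
\item Let $n\ge3$, $d\ge2$, $\rho\ge1/n$ and $\epsilon\in(0,1)$.
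\item Let $L=d+\rho+\log(n/\epsilon)$, and let inputs have the precision fixed in Section~\ref{sec:preli}.
\item Let $\cS_n:=\min\{n,\cS(d,\rho,\epsilon)\}$.
\end{itemize}
Then the problem of Definition~\ref{def:problem} satisfies the following bounds.
\begin{itemize}
\item {\bf Part 1.} Algorithm~\ref{alg:main} is deterministic, makes one pass, and uses $\cS_n\cdot\poly(L)$ bits, including working space. It answers every query after every prefix with strong $\epsilon$-accuracy, in time $\cS_n\cdot\poly(L)$.
\item {\bf Part 2.} Let $\epsilon\le\epsilon_0$, where $\epsilon_0>0$ is an absolute constant. Suppose that a randomized one pass algorithm is weakly $\epsilon$-accurate with probability at least $2/3$, for each fixed stream followed by one fixed query. Then it uses at least $\cS_n/\poly(L)$ bits.
\end{itemize}
\end{theorem}

\begin{proof}
{\bf Proof of Termination.} By Lemma~\ref{lem:color} and the choice of $\eta$, Line~\ref{line:search} always has a candidate with $\|Px\|_\infty\le\delta$. We enumerate the vectors $x$ with enough entries equal to $-1$. For each of them we enumerate $q\in\cQ$ and compute $(Px)_q$ to within $\delta/2$. We accept the first $x$ for which all computed values have magnitude at most $3\delta/2$. Some $x$ is accepted, and it satisfies $\|Px\|_\infty\le2\delta$.

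A merge produces at most $2m_0$ keys, and $(31/32)^{22}<1/2$. So each merge is followed by at most $22$ reweighting steps. The levels behave as a binary counter of the number of insertions, so $s$ never exceeds $h$.

{\bf Proof of Space Requirement.} Parts 2 and 3 of Lemma~\ref{lem:S} give $m_0\le\cS(d,\rho,\epsilon)\poly(L)$. Each summary holds at most $\min\{n,(h+2)m_0\}$ keys at any time. Each weight is an input weight times a power of two that is at most $2^{22h}$, so it is stored exactly in $O(b+h)$ bits. The search stores one vector $x$, one query and $\poly(L)$ further bits. The total is $\cS_n\poly(L)$ bits.

{\bf Proof of Error Guarantees.} One reweighting step multiplies $Z_C(q)$ by $1+(Px)_q\in[1-2\delta,1+2\delta]$, for every $q\in\cQ$. Merging adds positive quantities, so it preserves bounds on relative error. By induction on the level, the value of each summary equals the exact sum over its insertions, times a factor in
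\begin{align*}
[(1-2\delta)^{22h},(1+2\delta)^{22h}]\subset[1-\epsilon/10,1+\epsilon/10].
\end{align*}
We evaluate each summary with relative error $\epsilon/10$. The computed ratio $\mathsf{num}_i^\pm(q)/\mathsf{den}(q)$ is then within a factor $1\pm\epsilon$ of $\sum_jP_j\max\{\pm V_{j,i},0\}$. Subtracting the two ratios gives $|z_i-o_i|\le\epsilon\sum_jP_j|V_{j,i}|$.

{\bf Proof of Query Time.} A query evaluates one exponential to $\poly(L)$ bits for each stored key. This completes Part 1.

{\bf Proof of Lower Bound.} Let $R$ be a large constant and let $\epsilon_0:=1/R$. Take $m$, $\eta$, the points $k_j$ and the matrix $G$ from Lemma~\ref{lem:hard}. If $m$ is bounded by a constant, then $\cS_n\le\poly(L)$, and the claim holds because one bit is always needed. So assume that $m$ is large. Let $\widetilde k_j\in\Ball$ be the valid input obtained by rounding the entries of $\sqrt d\,k_j$ toward zero. Rounding changes each score by at most $2\sqrt\rho\,2^{-b}\le\epsilon$. Let $\mathcal F$ be the span of the eigenvectors of $G$ with eigenvalue below $\eta/2$.

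Alice holds a uniformly random $x\in\{0,1\}^m$. She runs $O(\log n)$ independent copies of the algorithm on the pairs $(\widetilde k_j,0)$ with $x_j=1$, and sends their memory states to Bob. She also sends the inner products of $x$ with a fixed orthonormal basis of $\mathcal F$, rounded to integers. By Part 1 of Lemma~\ref{lem:hard}, this side information has $O(m/R)$ bits. It determines the projection of $x$ on $\mathcal F$ up to Euclidean error $\sqrt{3m/R}$.

For each $i\in[m]$, Bob restarts from the states he received. He appends $c_i:=\lceil(G\one_m)_i\rceil\le m$ copies of the key $\widetilde k_i$ with value $(1,0,\ldots,0)$, and asks the query $\widetilde k_i$. The stream has length at most $2m\le n$. Without rounding, every softmax weight would be at most $1/c_i$, and the first output coordinate would be
\begin{align*}
y_i:=\frac{c_i}{c_i+(Gx)_i}\in[1/2,1].
\end{align*}
Rounding changes each softmax weight by a factor between $e^{-2\epsilon}$ and $e^{2\epsilon}$. So the true first coordinate is within $3\epsilon$ of $y_i$, and $\|P\|_2\|V\|_F\le\sqrt{c_i\max_jP_j}\le2$. A weakly accurate answer therefore gives $y_i$ to within $5\epsilon$. By taking medians over the copies, Bob obtains all $m$ estimates to this accuracy with probability at least $0.9$.

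He clips the estimates to $[1/2,1]$ and applies the formula $(Gx)_i=c_i(1/y_i-1)$. The error in coordinate $i$ is at most $20\epsilon c_i\le40\epsilon(G\one_m)_i$. By Part 2 of Lemma~\ref{lem:hard}, he knows $Gx$ up to Euclidean error $200\eta\sqrt m/R$. Inverting $G$ on $\mathcal F^\perp$ gives the projection of $x$ on $\mathcal F^\perp$ up to error $400\sqrt m/R$. He adds the two projections and rounds to $\{0,1\}^m$. For large $R$, the result differs from $x$ in at most $m/10$ places.

Fix the random coins so that Bob succeeds for a $0.9$ fraction of all $x$. A Hamming ball of radius $m/10$ has at most $2^{0.47m}$ points, so the message needs at least $m/2-1$ bits. For large $R$, the memory states account for $\Omega(m)$ of them. The algorithm therefore uses $\Omega(m/\log n)\ge\cS_n/\poly(L)$ bits.
\end{proof}

\begin{remark}[Values of $\cS$]\label{rem:values}
For $p=1$ we have $\Gamma(1,\Delta)=1$, so Eq.~\eqref{eq:constant} gives $\max_\ell N(\ell)\lambda(\ell)=N(\bar\ell)\lambda(\bar\ell)=\sC$. Hence
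\begin{align*}
\cS(d,\rho,\epsilon)\le\frac1\epsilon\min_{0\le\tau<1}e^{(1-\tau)\rho}(1-\tau^2)^{-d/2},
\end{align*}
with equality when $\epsilon\ge\lambda(\bar\ell)$. The choice $\tau=0$ gives $e^\rho/\epsilon$. If $\rho=\Omega(d)$, a small constant $\tau$ gives $e^{(1-\Omega(1))\rho}/\epsilon$. If $d=\rho=\log n$, the optimum is $\tau=(\sqrt5-1)/2$, and $\sC=n^{1-\tau-\frac12\log\tau}=n^{0.6225\ldots}$.

Now let $d=\log^an$ for any constant $a>1$, with $\rho=(\log n)^{o(1)}$ and $\epsilon=n^{-\Theta(1)}$. Then $\Delta(\ell)\sim\log d$ for $\ell\le d$, so $\ell_*=\ell_\epsilon\sim\log(1/\epsilon)/\log d$. This gives $\cS=N(\ell_\epsilon)=(1/\epsilon)^{1-1/a+o(1)}$.
\end{remark}

\subsection{Sparse Outputs}\label{sec:sparse}

We now return to the problem of \cite{alsy23}. In this subsection $k$ denotes the sparsity.

\begin{corollary}[An application of Theorem~\ref{thm:formal}]\label{cor:sparse}
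Assume the following.
\begin{itemize}
\item Let $\|Q\|_\infty,\|K\|_\infty\le B$ with $B\ge1$, and let $\|V\|\le1/\sqrt n$.
\item Let $y_i=D^{-1}AV_{*,i}$ for $i\in[d]$.
\item Let $k\in[n]$, $\epsilon_2\in(0,1)$ and $L=d+B^2+\log(n/\epsilon_2)$.
\end{itemize}
A deterministic one pass algorithm reads the rows of $K$ and $V$ together, then reads $Q$, and outputs $k$-sparse vectors $T_1,\ldots,T_d\in\R^n$ with these properties.
\begin{itemize}
\item $\|T_i-y_i\|_2\le\min_{k\text{-sparse }y'}\|y'-y_i\|_2+\epsilon_2$ for all $i\in[d]$.
\item The space is $O(kd)+\cS(d,B^2,\epsilon_2)\poly(L)$ words.
\item If $d=O(\log n)$, $B=o(\sqrt{\log n})$ and $\epsilon_2\ge1/\poly(n)$, the space is $O(kd)+n^{o(1)}$ words.
\end{itemize}
If all of $V$ arrives before $K$, as in Algorithm 1 of \cite{alsy23}, then $O(d/\epsilon_2^2)$ further words suffice.
\end{corollary}
\begin{proof}
Run Algorithm~\ref{alg:main} with $\rho=B^2$ and $\epsilon=\epsilon_2/6$. Answer each row of $Q$ when it arrives, and round the entries of the answer to within $\epsilon/\sqrt n$. If $V$ arrives first, store its entries of magnitude above $\epsilon/\sqrt n$ and treat the others as zero. Each column has at most $\epsilon^{-2}$ such entries.

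Let $\widehat y_i$ be the resulting columns. Since $\|V\|_\infty\le1/\sqrt n$, each entry has error at most $3\epsilon/\sqrt n$. So $\|\widehat y_i-y_i\|_2\le\epsilon_2/2$. A heap keeps the $k$ entries of $\widehat y_i$ of largest magnitude, and these form $T_i$. For every $k$-sparse $y'$,
\begin{align*}
\|T_i-y_i\|_2\le\|T_i-\widehat y_i\|_2+\epsilon_2/2\le\|y'-\widehat y_i\|_2+\epsilon_2/2\le\|y'-y_i\|_2+\epsilon_2 ,
\end{align*}
where the second step holds because $T_i$ is a best $k$-sparse approximation of $\widehat y_i$, and the other steps use the triangle inequality. The space bounds follow from Theorem~\ref{thm:formal} and Parts 3 and 4 of Lemma~\ref{lem:S}.
\end{proof}

Some dependence on $B$ is unavoidable. For the parameters below, the bound stated in \cite{alsy23} would be $n^{1/2+o(1)}$.

\begin{proposition}\label{prop:counter}
Let $n$ be a large power of $4$, and let $k=\sqrt n$, $\epsilon_1=1/2$ and $\epsilon_2=n^{-1/4}/10$. There are $d=O(\log n)$ and $B=O(\sqrt{\log n})$ with the following property. A one pass algorithm that reads $Q$ last, and achieves Eq.~\eqref{eq:source} with probability $2/3$ whenever $\|Q\|_\infty,\|K\|_\infty\le B$ and $\|V\|\le1/\sqrt n$, needs $\Omega(n)$ bits.
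\end{proposition}
\begin{proof}
We reduce from the {\sc Index} problem, in the manner of \cite{ho25}. Alice has bits $x_3,\ldots,x_n$, and Bob must learn $x_j$ from one message. This takes $\Omega(n)$ bits \cite{knr99}.

By Hoeffding's inequality, for some $d=O(\log n)$ there are $c_1,\ldots,c_n\in\{\pm1\}^d$ with $|\langle c_i,c_{i'}\rangle|\le d/10$ for $i\ne i'$. Let $B$ be the least positive multiple of $3$ with $B^2\ge12\log n$. Alice's key rows are $Bc_1$, $Bc_2$, and $x_iBc_i$ for $i\ge3$. The only nonzero entry of $V$ is $V_{1,1}=1/\sqrt n$. Bob supplies $k$ query rows $B(c_1+2c_j)/3$ and $n-k$ query rows $Bc_2$.

A query of the second kind puts weight at most $n^{-2}$ on key $1$. So $y_1$ is within $n^{-2}$ of a $k$-sparse vector. A query of the first kind gives key $1$ a score in $[\frac4{15}B^2,\frac25B^2]$. It gives key $j$ a score of at least $\frac{19}{30}B^2$ if $x_j=1$, and all remaining scores are at most $\frac1{10}B^2$. Both gaps are at least $B^2/6\ge2\log n$. Hence $\|y_1\|_2\ge n^{-1/4}/2$ if $x_j=0$, and $\|y_1\|_2\le n^{-2}$ if $x_j=1$. Eq.~\eqref{eq:source} gives $\|T_1-y_1\|_2\le2n^{-2}+n^{-1/4}/10$, so $\|T_1\|_2$ reveals $x_j$.
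\end{proof}

\section{Conclusion}\label{sec:conclusion}

One pass attention needs $\min\{n,\cS(d,\rho,\epsilon)\}$ bits, up to factors polynomial in $d$, $\rho$ and $\log(n/\epsilon)$. At this resolution, randomness does not help, the usual error guarantees all cost the same, and random keys on a sphere form a worst case. Three questions remain open: whether the same space is achievable with fast updates, what the exact exponent is for entrywise bounded inputs, and what the correct polynomial factors are.

\end{document}
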